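# The Oracle Complexity of Multiple Kernel Learning from Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. (2012) formulate multiple kernel learning from noisy labels as a convex-concave problem and solve it at rate $O(1/T)$, using all $m$ kernels in each of $T$ iterations. We determine how far this can be improved when the cost is the number of partial gradients with respect to single kernels and other computation is free. Let $m\ge2$, let the kernels be bounded by one, let $\lambda\le1/32$ be the regularization parameter and $\varepsilon\le1/16$ the accuracy, and put $\Lambda=1/(\lambda\varepsilon)$. In the worst case over samples of any size, the deterministic complexity is $\Theta(m\Lambda^{1/3})$. The randomized complexity is $\Theta(m^{2/3}\Lambda^{1/3})$ when $\Lambda\ge m\ln^9m$, and $m+m^{2/3}\Lambda^{1/3}$ up to logarithmic factors in general. The bounds hold at every noise level below $1/2$, and the lower bounds need no linear span assumption.

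## 1. Introduction

Multiple Kernel Learning (MKL) (Lanckriet et al., 2004) fits a classifier and a convex combination of $m$ kernels at the same time. To handle corrupted labels, Yang et al. (2012) replace the average hinge loss by its worst reweighting under a budget set by the noise level. Their mirror prox method reduces the duality gap of this problem at rate $O(1/T)$, with a constant that depends on $m$ and on the sample size $n$.

Each iteration of that method multiplies every kernel matrix by a vector. This leaves two possible savings: using fewer iterations, and using only some of the kernels in each. The second is delicate. The dual objective is a maximum over kernels, so one overlooked kernel can spoil a solution, and uniform sampling is unlikely to find it.

In this work we determine the limits of both savings. We count partial gradients with respect to single kernels. For $m\ge2$ kernels bounded by one, $\lambda\le1/32$ and $\varepsilon\le1/16$, the worst-case counts are as follows.

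| Algorithms | Upper bound | Lower bound |
|---|---|---|
| Deterministic | $O(m\Lambda^{1/3})$ | $\Omega(m\Lambda^{1/3})$ |
| Randomized | $O(m^{2/3}\Lambda^{1/3}+m\ln^3(m\Lambda))$ | $\Omega(m)$, and $\Omega(m^{2/3}\Lambda^{1/3})$ if $\Lambda\ge Cm\ln^3m$ |

Suppose the budget is that of $T$ mirror prox iterations. In the ranges where the bounds match, the best gap is then $\Theta(1/(\lambda T^3))$ for deterministic algorithms and $\Theta(1/(\lambda mT^3))$ for randomized ones.

The randomized bounds are the main contribution. The lower bound compares a solvable Gaussian linear system with one that has a few columns removed from half of its blocks. The algorithm uses a logarithmic barrier to decide which kernel needs attention, and finds that kernel with a small sketch that is drawn only once.

## 2. Related Work

MKL solvers have been built on conic programming (Lanckriet et al., 2004), reduced gradients (Rakotomamonjy et al., 2008) and random selection of kernels (Afkanpour et al., 2013). Cesa-Bianchi et al. (2015) prove lower bounds for learning with one kernel when single matrix entries are counted. We know of no earlier matching bounds on the number of single-kernel products in MKL.

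For one matrix, the dependence on accuracy has precedents. Liu et al. (2023) obtain the exponent $1/3$, up to logarithms, for quadratics with bounded trace. For matrix games, including hard-margin SVMs, Karmarkar et al. (2026a;b) achieve $\tilde O(\varepsilon^{-2/3})$ products. Kornowski & Shamir (2024) and Wu & Fang (2026) give nearly matching deterministic and randomized lower bounds. These works charge for products with the whole matrix, so the dependence on the number of blocks does not arise. We borrow from their algorithms the ideas of removing the large eigenvalues first and of charging model errors to the trace. Gaussian conditioning is used by Braverman et al. (2020) and Wu & Fang (2026). They then argue through the smallest singular value, whereas we use a change of measure that exploits the blocks.

Woodworth & Srebro (2016) separate deterministic from randomized algorithms for finite sums. Our deterministic lower bound adapts their adversary, with a chain like that of Kornowski & Shamir. For a maximum of $m$ general $L$-smooth functions and accuracy $\delta$, Carmon et al. (2021; 2024) show that the coefficient of $m$ in the query complexity is $(L/\delta)^{1/3}$, up to logarithms. For MKL we make this coefficient polylogarithmic. The idea of using rejection sampling to keep the iterates independent of a sketch is due to Carmon et al. (2024).

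## 3. The Complexity of Multiple Kernel Learning From Noisy Labels

We begin with the problem and the cost model, then give the lower bounds, and finally the matching algorithms. The longer proofs are in the supplementary material.

### 3.1. The Minimax Problem and Its Oracle

Let $(\mathbf x_i,y_i)$, $i\in[n]$, be examples with labels $\pm1$. Fix a noise level $q\in[0,1/2)$ and a constant $\tau\ge0$. Problem (11) of Yang et al. (2012) is

$$\min_f\max_{\alpha\in\mathcal Q}\;F(f,\alpha)=\frac\lambda2\Big(\sum_{j=1}^m\|f_j\|\Big)^2+\frac1n\sum_{i=1}^n\alpha_i\Big(1-y_i\sum_{j=1}^mf_j(\mathbf x_i)\Big),\tag{1}$$

where $\mathcal Q=\{\alpha\in[0,1+\tau]^n:\|\alpha\|_1\le(1-q+\tau+\tau/\sqrt n)n\}$.

**Assumption 1.** *We have $m\ge2$, $0<\lambda\le1/32$ and $0<\varepsilon\le1/16$. Kernel $j$ has a feature map $\phi_j$ into a Euclidean space of arbitrary finite dimension, $f_j(\mathbf x)=\langle f_j,\phi_j(\mathbf x)\rangle$, and $\|\phi_j(\mathbf x_i)\|\le1$ for all $i,j$.*

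This assumption is in force throughout. Constants in upper bounds depend only on $\tau$, and those in lower bounds are absolute. Define

$$B_ja=\frac1{\sqrt n}\sum_ia_iy_i\phi_j(\mathbf x_i),\qquad A_j=B_j^\top B_j .$$

Up to the signs $y_i$ and a factor $1/n$, $A_j$ is the kernel matrix. Also $\operatorname{tr}A_j\le1$.

An algorithm knows the labels, parameters and dimensions. It learns about the features only through *calls*. A call picks one $j$ and returns $B_ja$ or $B_j^\top g$ for a vector of its choice. These are the contributions of kernel $j$ to the two partial gradients of the bilinear term in (1), so a mirror prox iteration makes $\Theta(m)$ calls. A *Gram product* $A_ja$ costs two calls. All other computation is exact and free.

Let $P(f)=\max_\alpha F(f,\alpha)$. We call $f$ *$\varepsilon$-optimal* if $P(f)\le\min P+\varepsilon$. The lower bounds apply to finding such an $f$. The algorithms achieve more, namely a pair with duality gap $P(f)-\min_{f'}F(f',\alpha)\le\varepsilon$. A randomized algorithm has a fixed budget of calls and must succeed with probability at least $2/3$ on every instance.

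### 3.2. Lower Bounds

The first lemma embeds a linear system in (1), with one block of columns per kernel.

**Lemma 1.** *Let $Z_1,\dots,Z_m$ have $N$ rows, each of squared norm at most $1/2$. Let $b\in\mathbb R^N$ be known and nonzero, with $\lambda\|b\|_\infty^2\le1/32$. Suppose that $b=\sum_jZ_jw_j^*$, where $R=\sum_j\|w_j^*\|$ satisfies $\lambda R^2\le2\varepsilon$. Then there is an instance of (1) with $n=2N$ in which a call to kernel $j$ is simulated by one product with $Z_j$ or $Z_j^\top$, and every $\varepsilon$-optimal $f$ yields, without further products, vectors $w_j$ with*

$$\frac1N\Big\|b-\sum_jZ_jw_j\Big\|_1\le16\varepsilon.\tag{2}$$

The next lemma supplies a hard system. The system has an exact solution almost surely.

**Lemma 2.** *There is an absolute constant $\eta\in(0,1)$ with the following property. Let $r\ge16$ and $d=m(r-1)$. Let $W_1,\dots,W_m$ be independent standard Gaussian $d\times r$ matrices, and let $\mathbf e$ be the first basis vector of $\mathbb R^d$. If an algorithm makes at most $mr/4-m$ adaptive products with the $W_j$ or $W_j^\top$ and outputs $w_1,\dots,w_m$, then*

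$$\Pr\Big(\Big\|\mathbf e-\sum_jW_jw_j\Big\|^2\le\frac\eta r\Big)\le10^{-m}.$$

The proof deletes four columns from each of $\lceil m/2\rceil$ lightly queried blocks. The remaining columns miss $m$ dimensions, so a residual this small has probability at most $(e\eta)^{m/2}$. The likelihood ratio between the two experiments has second moment only $e^{O(m)}$, which a small $\eta$ overcomes.

**Theorem 1.** *Under Assumption 1, for every $q\in[0,1/2)$ and $\tau\ge0$, finding an $\varepsilon$-optimal $f$ requires, in the worst case,*

*(a) at least $m/3$ calls for randomized algorithms;*

*(b) $\Omega(m^{2/3}\Lambda^{1/3})$ calls for randomized algorithms, if $\Lambda\ge Cm\ln^3m$ for a suitable absolute constant $C$;*

*(c) $\Omega(m\Lambda^{1/3})$ calls for deterministic algorithms.*

**Remark:** The hard instances use linear kernels, and their sample size is polynomial in $m$ and $\Lambda$. The theorem does not rule out faster methods for small samples or for special families of kernels.

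### 3.3. An Optimal Deterministic Algorithm

Substitute $\alpha=(1+\tau)\sqrt n\,a$. Then $a$ ranges over a compact convex subset $X$ of the unit ball, and $0\in X$. Put

$$\gamma=\frac{(1+\tau)^2}{2\lambda},\qquad c=\frac{2\lambda}{(1+\tau)\sqrt n}\mathbf 1,\qquad h_j(a)=a^\top A_ja-\langle c,a\rangle,\qquad G=\max_jh_j .$$

Conjugacy of squared norms gives $\min_fF(f,\alpha)=-\gamma G(a)$. Note that $\|c\|\le1$. Let $G^*=\min_XG$, and write $\|a\|_A^2=a^\top Aa$.

Both algorithms keep growing sets $V_j\ni0$ on which $A_j$ is known. These define errors and models

$$\Delta_j(a)=\min_{v\in V_j}\|a-v\|_{A_j}^2,\qquad M_j(a)=h_j(a)-\Delta_j(a)=\max_{v\in V_j}\big(2v^\top A_ja-v^\top A_jv\big)-\langle c,a\rangle .$$

Each $M_j$ is known and convex, grows with $V_j$, and satisfies $-1\le M_j\le h_j\le2$ on $X$. Hence $\underline G=\min_X\max_jM_j$ is nondecreasing and at most $G^*$.

**Lemma 3.** *Without further Gram products one can find vectors $a_j$ such that, for $f_j=B_ja_j$ and any $x\in X$, the pair $(f,(1+\tau)\sqrt n\,x)$ has duality gap at most $\gamma(G(x)-\underline G)$.*

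*Proof.* Minimize $P$ over $f_j\in B_j\operatorname{span}V_j$. All data of this problem are known. Let $\Pi_j$ project onto $B_j\operatorname{span}V_j$. The restricted minimum of $F(\cdot,\alpha)$ is
$$-\gamma\max_j\big(\|\Pi_jB_ja\|^2-\langle c,a\rangle\big)\le-\gamma\max_jM_j(a).$$
The minimax theorem gives $P(f)\le-\gamma\underline G$. ∎

The next lemma is the usual averaging step of accelerated methods (Nesterov, 2005), applied to each kernel separately.

**Lemma 4.** *Let $x_0=0$ and $x_t=\frac{t-1}{t+1}x_{t-1}+\frac2{t+1}z_t$. Suppose $h_j(z_t)=M_{jt}+\Delta_{jt}$ with $\Delta_{jt}\le\|z_t-x_{t-1}\|_{A_j}^2$. Then*
$$h_j(x_T)\le\sum_{t=1}^T\frac{2t}{T(T+1)}\Big(M_{jt}+\frac2{t+1}\Delta_{jt}\Big).$$

*Proof.* With $\theta=2/(t+1)$,
$$\begin{aligned}h_j(x_t)&=(1-\theta)h_j(x_{t-1})+\theta h_j(z_t)-\theta(1-\theta)\|z_t-x_{t-1}\|_{A_j}^2\\&\le(1-\theta)h_j(x_{t-1})+\theta(M_{jt}+\theta\Delta_{jt}).\end{aligned}$$
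Multiply by $t(t+1)$ and sum. ∎

The algorithms run in phases $\delta=1,\frac12,\dots,\delta_*$. Here $\delta_*=\Theta(1/\Lambda)$ is the largest power of two not exceeding $\varepsilon/(7\gamma)$. Phase $\delta$ has the following task:

$$\text{given }G^*-\underline G\le14\delta,\quad\text{enlarge the }V_j\text{ and find }x\in X\text{ with }G(x)-\underline G\le7\delta.\tag{3}$$

The premise holds initially because $G^*\le0$ and $\underline G\ge-1$. Each phase supplies it for the next. After the last phase, Lemma 3 gives gap at most $\varepsilon$.

In the deterministic algorithm, every $V_j$ is the span of all points queried so far. A phase sets $T=\lceil(10/\delta)^{1/3}\rceil$. For $t=0,\dots,2T$, it computes
$$z_t=\arg\min_{a\in X}\ \max_jM_j(a)+\delta\|a\|^2$$
and then all products $A_jz_t$. It keeps the $T$ points with the smallest $\|z_t-z_{t-1}\|$ and averages them, in their original order, as in Lemma 4.

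**Theorem 2.** *Under Assumption 1, this algorithm reaches duality gap $\varepsilon$ with $O(m\Lambda^{1/3})$ Gram products, and hence with $O(m\Lambda^{1/3})$ calls.*

### 3.4. An Optimal Randomized Algorithm

We first remove the large eigenvalues. Take an integer $k\ge\ln(600m)$, draw a standard Gaussian $n\times2k$ matrix $\Omega$, and compute every $A_j\Omega$. Let $P_j$ project onto the range of $B_j\Omega$, and put
$$E_j=B_j^\top(I-P_j)B_j=A_j-A_j\Omega(\Omega^\top A_j\Omega)^+\Omega^\top A_j .$$

By Halko et al. (2011, Corollary 10.9, with rank and oversampling both $k\ge4$), with probability at least $1-6e^{-k}$,
$$\|(I-P_j)B_j\|\le C\big(\sigma_{k+1}(B_j)+\|B_j\|_F/\sqrt k\big)$$
for an absolute $C$. If $B_j$ has rank below $2k$, the left side is zero almost surely. Since $\|B_j\|_F\le1$, there is an absolute $C_0$ such that, with probability at least $0.99$,

$$\|E_j\|\le L:=C_0/k\qquad\text{for all }j.\tag{4}$$

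We take $V_j=Y_j+\operatorname{range}\Omega$, where $Y_j\subset X$ is finite and initially $\{0\}$. Thus $\Delta_j(a)=\min_{y\in Y_j}\|a-y\|_{E_j}^2$. Algorithm 1 describes one phase.

---

**Algorithm 1** A Barrier Method with Single-Kernel Cuts

1. **Input:** $\delta$, and integers $T,p\ge1$.
2. **Initialization:** $\beta=\delta/(m\ln(4/\delta))$, $x_0=0$, $t=1$.
3. Let $(z,s)$ minimize, over $a\in X$ and $s'>\max_jM_j(a)$,
$$\Psi(a,s')=s'+\beta\sum_j\ln\frac4{s'-M_j(a)}+\delta\|a\|^2 .$$
4. For $j=1,\dots,m$, set $\theta_j=s-M_j(z)+T\delta$. Draw a fresh $U$ uniformly from $[0,1]$, set $\xi=\max(\frac12,U^{1/p})$, and **test** whether $\Delta_j(z)>\xi\theta_j$.
5. At the first positive test, make a **cut**: compute $A_jz$, add $z$ to this $Y_j$ only, and return to step 3.
6. If all tests are negative, set $x_t=\frac{t-1}{t+1}x_{t-1}+\frac2{t+1}z$. Compute all $A_jx_t$ and add $x_t$ to every $Y_j$.
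7. If $t=T$, **output** $x_T$. Otherwise increase $t$ and return to step 3.

---

**Lemma 5.** *Assume (4). For all outcomes of the draws, Algorithm 1 performs task (3) and makes at most $68\,m\ln(4/\delta)+544\,L/(T\delta)$ cuts.*

The barrier gives every kernel a multiplier inversely proportional to its slack. As a result, a cut makes progress even when its kernel is far from attaining the maximum.

A direct test costs one Gram product, which is too expensive. The next lemma shows that most tests can be answered for free.

**Lemma 6.** *Fix $\Omega$ satisfying (4). Let $N_0\ge2$ and $N_1$ be deterministic bounds on the total numbers of tests and cuts over all phases, and let $p=\lceil\log_2N_0\rceil$. Let $\nu\ge0$ satisfy $16p\nu\le T\delta$ in every phase. Suppose that for each $j$ we have $n_0=\lceil72p^2\ln(200N_0)\rceil$ independent samples from $\mathcal N(0,S_j)$, where*
$$E_j\preceq S_j\preceq E_j+2\nu I .$$
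*Then, with probability at least $0.89$, all tests can be answered correctly with $O(N_1+1)$ Gram products in total.*

One call produces such a sample with $\nu=0$, namely $B_j^\top(I-P_j)g$ for a standard Gaussian $g$. Balancing the $2mk$ initial products against the $\sqrt{m\Lambda/k}$ spent in the phases gives the main upper bound.

**Theorem 3.** *Under Assumption 1, duality gap $\varepsilon$ can be reached with probability at least $2/3$ using*

*(a) $O\big(m^{2/3}\Lambda^{1/3}+m\ln^3(m\Lambda)\big)$ calls, or*

*(b) $O\big(m^{2/3}\Lambda^{1/3}+m\Lambda^{1/4}\ln^5(m\Lambda)\big)$ Gram products and no other access, with each $f_j$ returned as a kernel expansion.*

**Remark:** By Theorem 1, part (a) is optimal up to a constant when $\Lambda\ge m\ln^9m$, and up to logarithmic factors otherwise. Part (b) is for kernels without explicit features. It is optimal up to a constant when $\Lambda$ exceeds both $m^5$ and an absolute constant. Indeed, $Q$ Gram products and the conversion of the output can be simulated by $2Q+m$ calls.

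## 4. Conclusions

Under Assumption 1, the best deterministic rate for problem (1) after $T$ passes over the kernels is $1/(\lambda T^3)$. Once $\Lambda\ge m\ln^9m$, randomization reduces the number of calls by a factor $\Theta(m^{1/3})$. These results concern oracle calls. The algorithms solve explicit convex programs between calls, and we claim no improvement in running time. Two questions remain open: the exact logarithmic factors when $\Lambda<m\ln^9m$, and the best additive term when only Gram products are available.

## References

Afkanpour, A., György, A., Szepesvári, C., and Bowling, M. A randomized mirror descent algorithm for large scale multiple kernel learning. *ICML*, 2013.

Alon, N., Babai, L., and Itai, A. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 7, 1986.

Braverman, M., Hazan, E., Simchowitz, M., and Woodworth, B. The gradient complexity of linear regression. *COLT*, 2020.

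Carmon, Y., Jambulapati, A., Jin, Y., and Sidford, A. Thinking inside the ball: near-optimal minimization of the maximal loss. *COLT*, 2021.

Carmon, Y., Jambulapati, A., Jin, Y., and Sidford, A. A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions. *SODA*, 2024.

Cesa-Bianchi, N., Mansour, Y., and Shamir, O. On the complexity of learning with kernels. *COLT*, 2015.

Dasgupta, S. and Gupta, A. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 22, 2003.

Halko, N., Martinsson, P.-G., and Tropp, J. Finding structure with randomness. *SIAM Review*, 53, 2011.

Karmarkar, I., O'Carroll, L., and Sidford, A. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026a.

Karmarkar, I., O'Carroll, L., and Sidford, A. Fast, parallel, query-efficient binary classification. arXiv:2607.04062, 2026b.

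Kornowski, G. and Shamir, O. The oracle complexity of simplex-based matrix games. arXiv:2412.06990, 2024.

Lanckriet, G., Cristianini, N., Bartlett, P., El Ghaoui, L., and Jordan, M. Learning the kernel matrix with semidefinite programming. *JMLR*, 5, 2004.

Liu, Y., Zhao, H., Xu, Y., Yue, P., and Fang, C. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.

Muirhead, R. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

Nesterov, Y. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103, 2005.

Rakotomamonjy, A., Bach, F., Canu, S., and Grandvalet, Y. SimpleMKL. *JMLR*, 9, 2008.

Trefethen, L. N. *Approximation Theory and Approximation Practice*. SIAM, 2013.

Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.

Wu, W. and Fang, C. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095, 2026.

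Yang, T., Mahdavi, M., Jin, R., Zhang, L., and Zhou, Y. Multiple kernel learning from noisy labels by stochastic programming. arXiv:1206.4629, 2012.

## Supplementary Material

### A. Proof of Lemma 1

Index the examples by $(i,\sigma)\in[N]\times\{\pm1\}$. Give example $(i,\sigma)$ the label $y=\sigma$ and features determined by
$$y\,\phi_j=\big(2\sqrt\lambda\,(1-\sigma b_i),\ \sigma\,(Z_j)_{i,\cdot}\big).$$
The squared norm is at most $8\lambda+8\lambda b_i^2+\frac12\le1$. The first coordinate is known, so a call needs one product with $Z_j$ or $Z_j^\top$.

Write $f_j=(\mu_j,g_j)$, $\mu=2\sqrt\lambda\sum_j\mu_j$ and $\rho=\mu b-\sum_jZ_jg_j$. One minus the margin of example $(i,\sigma)$ is $\ell_{i\sigma}=1-\mu+\sigma\rho_i$.

First choose $g_j=w_j^*$ and $\mu_j=\|w_j^*\|/(2\sqrt\lambda R)$. Then every $\ell_{i\sigma}$ is zero and $(\sum_j\|f_j\|)^2=R^2+1/(4\lambda)$. Hence $\min P\le\frac18+\varepsilon$.

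Now let $f$ be arbitrary. Its regularizer is at least $\mu^2/8$. Since $\mathcal Q\supseteq[0,\frac12]^n$, its loss is at least the average of $(\ell_{i\sigma}+|\ell_{i\sigma}|)/4$. The average of $|\ell_{i\sigma}|$ over $\sigma$ is $\max(|1-\mu|,|\rho_i|)$, and $\mu^2/8+(1-\mu)/4\ge1/8$. Therefore
$$P(f)\ge\frac18+\frac14\max\Big(|1-\mu|,\frac{\|\rho\|_1}N\Big).$$
If $f$ is $\varepsilon$-optimal, this maximum is at most $8\varepsilon\le\frac12$. So $\mu\ge\frac12$, and $w_j=g_j/\mu$ satisfies (2). ∎

### B. Proof of Lemma 2

**Reduction to moves.** For each block we maintain subspaces $\mathcal U_j\subseteq\mathbb R^d$ and $\mathcal V_j\subseteq\mathbb R^r$, initially zero. Let $\Pi_j$ and $\Pi_j'$ project onto their orthogonal complements, and let $t_j=\dim\mathcal V_j$. We keep the following invariant. The matrix $W_j$ is known on $\mathcal V_j$, and given the history, the matrices $W_j\Pi_j'$ are distributed as $\Pi_j\widetilde W_j\Pi_j'$ with independent standard Gaussian $\widetilde W_j$.

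While $t_j<r$, two moves are available on block $j$.

- A *right move* picks a unit $v\perp\mathcal V_j$, reveals $g=W_jv\sim\mathcal N(0,\Pi_j)$, and adds $v$ to $\mathcal V_j$.
- A *left move* picks a unit $a\perp\mathcal U_j$ and reveals $\Pi_j'W_j^\top a=\chi v$, with $\chi\ge0$ and $\|v\|=1$. It also reveals $g=W_jv$. It adds $a$ to $\mathcal U_j$ and $v$ to $\mathcal V_j$.

In a left move, $v$ is uniform on the unit sphere of $\mathcal V_j^\perp$, and
$$g=\chi a+g',\qquad\chi^2\sim\chi^2_{r-t_j},\qquad g'\sim\mathcal N(0,\Pi_j-aa^\top),\tag{5}$$
with $v,\chi,g'$ independent. To see this, and to see that the invariant persists, rotate $a$ and $v$ to coordinate vectors. A right move then exposes one column of a Gaussian matrix. A left move exposes one row and then one column.

The invariant gives $W_j^\top\mathcal U_j\subseteq\mathcal V_j$. So any product is determined by the history and at most one move, made on the new component of the query. We also compute $W_jw_j$ for each output $w_j$. After at most $mr/4$ moves in all, $\sum_jW_jw_j$ lies in the span $S$ of the revealed vectors $g$. It suffices to bound the probability of
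$$\mathcal E=\{\operatorname{dist}(\mathbf e,S)^2\le\eta/r\}.$$

The direction $v$ in a left move is independent of $g$, so the algorithm could draw it itself. We may therefore treat the algorithm as a randomized strategy that chooses moves and observes only the vectors $g$. The width $r$ enters their law only through the degrees of freedom in (5).

**Change of measure.** Fewer than $m/2$ blocks receive more than $r/2$ moves. For $J\subseteq[m]$ with $|J|=\lceil m/2\rceil$, stop the strategy just before it would exceed $r/2$ moves on a block in $J$. Let $\mathbb P$ be the law of this stopped process, and let $\mathcal E_J$ be the event $\mathcal E$ for it. Every run is left unstopped by some $J$, so $\Pr(\mathcal E)\le\sum_J\mathbb P(\mathcal E_J)$.

Fix $J$. Let $\mathbb P'$ be the law of the same stopped strategy when $r$ in (5) is replaced by $r-4$ for $j\in J$. The likelihood ratio $d\mathbb P/d\mathbb P'$ has one factor for each left move in $J$. With $\ell=r-t_j\ge r/2$, this factor is $\chi^4/((\ell-2)(\ell-4))$. Its conditional second moment under $\mathbb P'$ is
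$$\frac{\ell(\ell+2)}{(\ell-2)(\ell-4)}\le\exp\frac8{\ell-4}\le e^{32/r}.$$
There are at most $mr/4$ factors. Successive conditioning gives $\mathbb E'[(d\mathbb P/d\mathbb P')^2]\le e^{8m}$.

**The narrower system.** The law $\mathbb P'$ is realized by performing the moves on Gaussian blocks that have $r-4$ columns for $j\in J$ and $r$ columns otherwise. Any new unit vector may be used for a right move. In this realization, $S$ lies in the span of at most $mr-2m=d-m$ independent Gaussian columns. Thus $\operatorname{dist}(\mathbf e,S)^2$ is at least the squared length $D$ of the projection of $\mathbf e$ on a uniformly random $m$-dimensional subspace.

For $\eta<1$ we have $\Pr(D\le\eta m/d)\le(e\eta)^{m/2}$ (Dasgupta & Gupta, 2003, Lemma 2.2). Since $1/r\le m/d$, this bounds $\mathbb P'(\mathcal E_J)$. By Cauchy–Schwarz,
$$\Pr(\mathcal E)\le2^me^{4m}(e\eta)^{m/4},$$
which equals $10^{-m}$ for $\eta=e^{-17}20^{-4}$. ∎

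### C. Proof of Theorem 1

**(a)** Take one example, with label $1$ and scalar features. All features are zero except that of a uniformly random kernel $j^*$, which is a uniformly random sign $\sigma$. Then $\min P\le\lambda/2$, while $P(f)\ge\frac12$ unless $\sigma f_{j^*}>0$. An algorithm with $Q$ calls touches $j^*$ with probability at most $Q/m$, and otherwise learns nothing about $\sigma$. It succeeds with probability at most $\frac12+\frac Q{2m}$, so $Q\ge m/3$.

**(b)** Put
$$r=\Big\lfloor\Big(\frac{\eta\Lambda}{72000\,m}\Big)^{1/3}\Big\rfloor,\qquad d=m(r-1),\qquad H=30\varepsilon\sqrt{r/\eta}.$$
For large $C$, the hypothesis makes $r$ at least $16$ and at least any prescribed multiple of $\ln m$.

There is a matrix $\Gamma\in\{\pm1\}^{N\times d}$ with $N=O(d^2)$ whose uniformly random row has four-wise independent unbiased entries (Alon et al., 1986). For a random entry $\zeta$ of $\Gamma x$, we have $\mathbb E\zeta^2=\|x\|^2$ and $\mathbb E\zeta^4\le3\|x\|^4$. Hölder's inequality gives
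$$\|\Gamma x\|_1/N\ge\|x\|/\sqrt3.\tag{6}$$

With $W_j$ as in Lemma 2, set $Z_j=\Gamma W_j/\sqrt{8rd}$ and $b=H\Gamma\mathbf e$. We check the hypotheses of Lemma 1.

- We have $\lambda\|b\|_\infty^2=900\varepsilon r/(\eta\Lambda)\le\varepsilon/80$.
- Each row of $Z_j$ has squared norm distributed as $\chi_r^2/(8r)$, which exceeds $\frac12$ with probability at most $e^{-r/2}$. There are $O(m^3r^2)$ rows. So all of them are admissible with probability at least $0.9$.
- Let $W=[W_1,\dots,W_m]$ and $w^\circ=W^+\mathbf e$. Then $1/\|w^\circ\|^2=1/(\mathbf e^\top(WW^\top)^{-1}\mathbf e)$ is chi-squared with $mr-d+1=m+1$ degrees of freedom (Muirhead, 1982, Theorem 3.2.12). Hence $\mathbb E\|w^\circ\|^2=1/(m-1)\le2/m$. With probability at least $0.9$, therefore, $(\sum_j\|w_j^\circ\|)^2\le m\|w^\circ\|^2\le20$. On this event $w^*=H\sqrt{8rd}\,w^\circ$ solves the system, and $\lambda R^2\le160\lambda H^2mr^2\le2\varepsilon$.

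Suppose an algorithm solves (1) with at most $mr/4-m$ calls. On this random input it yields (2) with probability at least $0.8\cdot\frac23>\frac12$. By (6), the vectors $w_j'=w_j/(H\sqrt{8rd})$ then satisfy
$$\Big\|\mathbf e-\sum_jW_jw_j'\Big\|\le\frac{16\sqrt3\,\varepsilon}H<\sqrt{\eta/r}.$$
This contradicts Lemma 2. Hence more than $mr/4-m\ge3mr/16$ calls are needed.

**(c)** Let $T+1=\lfloor(\Lambda/8712)^{1/3}\rfloor$. If $T<1$, then $\Lambda$ is bounded and (a) suffices. Otherwise consider a deterministic algorithm with $Q=T\lfloor m/2\rfloor$ calls, and divide them into $T$ rounds of equal length. We build the input of Lemma 1 as the algorithm runs.

Split $N=2Q(T+1)$ rows into groups $I_0,\dots,I_T$ of size $2Q$. Let $u_0$ be the indicator of $I_0$, and put $b=Hu_0$ with $H=33\varepsilon(T+1)$. The blocks have $Q+T+m+1$ columns and will be
$$Z_j=\frac12\sum_{1\le t\le T+1:\ j\in J_t}(u_{t-1}-u_t)v_t^\top .$$

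During round $t$, answer products using only the terms with index below $t$. At the end of the round, make three choices.

- Let $J_t$ be the set of blocks not queried in this round. Then $|J_t|\ge m/2$.
- Let $v_t$ be a unit vector orthogonal to the earlier $v$'s and to all vectors multiplied so far by some $Z_j$.
- Let $u_t$ be a vertex of the polytope of vectors that are supported on $I_t$, have entries in $[-1,1]$, and are orthogonal to all vectors multiplied so far by some $Z_j^\top$. There are at most $Q$ orthogonality constraints, so at least $Q$ entries of $u_t$ are $\pm1$.

After the algorithm outputs $f_j=(\mu_j,g_j)$, set $u_{T+1}=0$ and $J_{T+1}=[m]$. Choose $v_{T+1}$ as above and also orthogonal to every $g_j$.

The answers in round $t$ agree with the final matrices. Term $t$ is absent from the queried blocks, and later terms vanish on the queries.

Each row of $Z_j$ meets at most two terms, so its squared norm is at most $\frac12$. The vectors $w_j^*=\sum_{t:\,j\in J_t}(2H/|J_t|)v_t$ solve the system by telescoping, and $R\le4H\sqrt{T+1}$. The choice of $T$ gives $\lambda R^2\le2\varepsilon$ and $\lambda H^2\le\varepsilon/8$. So Lemma 1 applies.

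If $f$ were $\varepsilon$-optimal, the resulting $w_j=g_j/\mu$ would be orthogonal to $v_{T+1}$. The residual would then be $\sum_{t=0}^T\omega_tu_t$ with $\sum_t\omega_t=H$. The $u_t$ have disjoint supports, so the left side of (2) would be at least $QH/N=16.5\varepsilon$. This is a contradiction. ∎

### D. Proof of Theorem 2

Consider one phase, and let $\Phi_t$ be the minimum value attained by $z_t$. The models only grow, so strong convexity gives $\Phi_t\ge\Phi_{t-1}+\delta\|z_t-z_{t-1}\|^2$. Also $\Phi_0\ge G^*-14\delta$ and $\Phi_t\le\underline G+\delta\le G^*+\delta$. Hence $\sum_{t=1}^{2T}\|z_t-z_{t-1}\|^2\le15$, and each kept point has $\|z_t-z_{t-1}\|^2\le15/T$.

Fix $j$, and evaluate $M_j(z_t)$ and $\Delta_j(z_t)$ just before $z_t$ is added. If $\Delta_j(z_t)>0$, let $w_t$ be the unit vector along the component of $B_jz_t$ orthogonal to $B_jV_j$. Since $z_{t-1}\in V_j$,
$$\Delta_j(z_t)=\langle w_t,B_j(z_t-z_{t-1})\rangle^2\le\|B_j^\top w_t\|^2\|z_t-z_{t-1}\|^2 .$$
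The $w_t$ are orthonormal, so $\sum_t\|B_j^\top w_t\|^2\le\operatorname{tr}A_j\le1$. The errors of kernel $j$ at the kept points therefore sum to at most $15/T$.

Averages of earlier points lie in $V_j$, so Lemma 4 applies. Using $M_j(z_t)\le\Phi_t$, the output $x$ satisfies
$$h_j(x)\le\underline G+\delta+60/T^3\le\underline G+7\delta$$
for every $j$. This is (3). The phase uses $O(m\delta^{-1/3})$ Gram products, and these costs form a geometric series. ∎

### E. Proof of Lemma 5

Let $\Phi=\min\Psi$, $s_j=s-M_j(z)$ and $u_j=\beta/s_j$. The value $\Phi$ never decreases during a phase.

Optimality in $s$ gives $\sum_ju_j=1$. Thus $\min_js_j\le m\beta\le1$. As the models take values in $[-1,2]$, every $s_j$ is at most $4$, and the logarithms in $\Psi(z,s)$ are nonnegative. For an upper bound on $\Phi$, evaluate $\Psi$ at a minimizer of $\max_jM_j$ with $s'=\underline G+\delta$. Together these give
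$$\underline G\le s\le\Phi\le\underline G+3\delta.\tag{7}$$
By the premise of (3), $\Phi$ increases by at most $17\delta$ during the phase.

**Progress of a cut.** Let $\mathcal L(a)=\sum_iu_iM_i(a)+\delta\|a\|^2$. At $z$, this convex function has the same one-sided directional derivatives as $\Psi(\cdot,s)$. So $z$ minimizes it on $X$, and $\mathcal L(a)\ge\mathcal L(z)+\delta\|a-z\|^2$.

A cut on kernel $j$ raises $M_j(a)$ by $[\Delta_j(a)-\|a-z\|_{E_j}^2]_+$. Bound each barrier term below by its tangent at the old slack $s_i$. The variable $s'$ cancels because $\sum_iu_i=1$, and we obtain
$$\begin{aligned}\Psi_{\rm new}(a,s')&\ge\Phi+\mathcal L(a)-\mathcal L(z)+u_j\big[\Delta_j(a)-\|a-z\|_{E_j}^2\big]_+\\&\ge\Phi+\delta\|a-z\|^2+u_j\big[\Delta_j(a)-\|a-z\|_{E_j}^2\big]_+ .\end{aligned}$$

Write $\Delta=\Delta_j(z)$. The function $\sqrt{\Delta_j}$ is a distance to a set in the seminorm $\|\cdot\|_{E_j}$, so it is $1$-Lipschitz in that seminorm. If $\|a-z\|_{E_j}\le\sqrt\Delta/4$, the bracket is at least $(\frac9{16}-\frac1{16})\Delta=\Delta/2$. Otherwise (4) gives $\|a-z\|^2\ge\Delta/(16L)$.

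A positive test implies $\Delta>(s_j+T\delta)/2$. Hence a cut raises $\Phi$ by at least
$$\min\Big(\frac{u_j\Delta}2,\frac{\delta\Delta}{16L}\Big)\ge\min\Big(\frac\beta4,\frac{T\delta^2}{32L}\Big).$$
Dividing $17\delta$ by this quantity gives the bound on the number of cuts. In particular, the phase ends.

**Accuracy.** At step 6 we have $\Delta_j(z)\le s_j+T\delta$ for every $j$. By (7),
$$M_j(z)+\frac2{t+1}\Delta_j(z)\le s+\frac{2T\delta}{t+1}\le\underline G+3\delta+\frac{2T\delta}{t+1}.$$
Since $x_{t-1}\in Y_j$, Lemma 4 applies and gives $G(x_T)\le\underline G+3\delta+4\delta$. ∎

### F. Proof of Lemma 6

Call the execution with exact tests the *ideal run*. Break all ties by fixed rules. The ideal run then depends on the draws $U$ but not on the samples $\zeta_{j1},\dots,\zeta_{jn_0}$.

For a test $(j,z)$, let $y\in Y_j$ attain $\Delta_j(z)$. This point maximizes $2y^\top E_jz-y^\top E_jy$, so finding it needs no new product. Put
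$$\widehat\Delta=\frac1{(1-\frac1{3p})\,n_0}\sum_{i=1}^{n_0}\langle\zeta_{ji},z-y\rangle^2 .$$
If $\widehat\Delta\le\xi\theta_j$, declare the test negative. Otherwise compute $A_jz$ and perform the test exactly. If the exact test is negative, discard this product.

Condition on the ideal run. Each $\langle\zeta_{ji},z-y\rangle$ is a centered Gaussian with variance between $\Delta_j(z)$ and $\Delta_j(z)+8\nu$. Apply the standard bound $\Pr(|\chi^2_{n_0}/n_0-1|>t)\le2e^{-n_0t^2/8}$ with $t=1/(3p)$, and take a union bound over the tests. With probability at least $0.99$, every test of the ideal run satisfies
$$\Delta_j(z)\le\widehat\Delta\le(1+1/p)\Delta_j(z)+\theta_j/p.\tag{8}$$
On this event no positive test is missed. By induction, the actual run equals the ideal run.

It remains to count products. For a test in the ideal run, put $\omega=\Delta_j(z)/\theta_j$. Call the test *costly* if $\xi<(1+1/p)\omega+1/p$. Under (8), only costly tests use a product. Condition on the ideal run up to the draw of $U$.

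- If $\omega\le\frac12$, the test is costly with probability at most $2^{-p}(1+3/p)^p\le e^3/N_0$.
- If $\omega>\frac12$, it is costly with probability at most $\min(1,\omega^p(1+3/p)^p)\le e^3\min(1,\omega^p)$. Here $\min(1,\omega^p)$ is exactly the probability that the test is positive.

The expected number of costly tests is therefore at most $e^3(N_1+1)$. By Markov's inequality, their number is at most ten times this with probability at least $0.9$. ∎

### G. Proof of Theorem 3

**(a)** Take $k=\lceil\ln(600m)+(\Lambda/m)^{1/3}\rceil$, and in phase $\delta$ take $T=\lceil\sqrt{L/(m\delta)}\rceil$. Assume (4). By Lemma 5, steps 5 and 6 use $O(m\ln(4/\delta)+\sqrt{mL/\delta})$ Gram products in that phase. Summing over the phases and adding the initial $2mk$ products gives
$$O\big(mk+m\ln^2\Lambda+\sqrt{m\Lambda/k}\big)=O\big(m^{2/3}\Lambda^{1/3}+m\ln^2(m\Lambda)\big).$$

This also bounds $N_1$. Each visit to step 4 makes at most $m$ tests, so $N_0$ is polynomial in $m$ and $\Lambda$. Thus $p=O(\ln(m\Lambda))$ and $n_0=O(\ln^3(m\Lambda))$.

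The calls that compute $A_j\Omega$ also reveal $B_j\Omega$, and hence $P_j$. So each sample $B_j^\top(I-P_j)g\sim\mathcal N(0,E_j)$ costs one call. Apply Lemma 6 with $\nu=0$, and use $m$ more calls to form the $f_j$. Stop the algorithm if it exceeds its bound on tests or calls. It succeeds with probability at least $0.99\cdot0.89>\frac23$.

**(b)** Add $\lceil\Lambda^{1/4}\rceil$ to $k$, and add $\lceil\delta^{-1/4}\rceil$ to $T$ in each phase. This adds $O(m\Lambda^{1/4})$ products. Now $T\delta\ge\delta_*^{3/4}$, so Lemma 6 permits $\nu=\delta_*^{3/4}/(16p)$. We then have $L/\nu=O(p\sqrt\Lambda)$.

We need a polynomial $\pi$ with $t\le\pi(t)^2\le t+2\nu$ on $[0,L]$. If $\nu\ge L$, take $\pi=\sqrt\nu$.

Otherwise we use the following fact (Trefethen, 2013, Theorem 8.2). A function that is analytic and bounded by $M$ inside the Bernstein ellipse of an interval, with parameter $\varrho>1$, has a degree-$D$ approximation on that interval with uniform error at most $2M\varrho^{-D}/(\varrho-1)$. The ellipse of $[0,L]$ through $-\nu$ has $\varrho\ge1+2\sqrt{\nu/L}$. Inside it, $\sqrt{t+\nu}$ is analytic and bounded by $\sqrt{3L}$. So there is a $\pi$ within $\nu/(4\sqrt L)$ of $\sqrt{t+\nu}$ on $[0,L]$, of degree
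$$D=O\big(\sqrt{L/\nu}\,\ln(2L/\nu)\big)=O\big(\Lambda^{1/4}\ln^{3/2}(m\Lambda)\big).$$
It satisfies $|\pi(t)^2-t-\nu|\le\nu$ there, as required.

A product with $E_j$ costs one Gram product. For a standard Gaussian $g\in\mathbb R^n$, the vector $\pi(E_j)g$ therefore costs at most $D$ Gram products. By (4), its covariance lies between $E_j$ and $E_j+2\nu I$. All samples together cost $mn_0D=O(m\Lambda^{1/4}\ln^5(m\Lambda))$ Gram products. The rest of the argument in (a) is unchanged, and Lemma 3 supplies the kernel expansions. ∎
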